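# Token Ranking Signatures Cannot Be Forged Even Approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

The token rankings that an unembedding matrix can produce form a signature of a language model. Finlayson et al. (2026) showed that forging this signature is hard in the worst case, provided that the forger must match every ranking without increasing the hidden size. We remove both provisos. There is a constant $c>0$ such that, given all rankings of a $v\times2$ integer matrix, it is NP-hard under randomized reductions to find a matrix with up to $v^c$ columns that produces even a $v^{-c}$ fraction of them. We then prove average-case hardness. If one-way functions exist, one can efficiently sample models of any polynomial hidden size $d\ge2$ for which a forgery of width $v^c$ matches one fresh ranking with probability at most $v^{-\Omega(d)}$, up to a negligible term. One-way functions are also necessary for a negligible forging probability.

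## 1 Introduction

A model with unembedding matrix $W\in\mathbb R^{v\times d}$ ranks its $v$ tokens by sorting $Wh$, where $h$ is a hidden state. Finlayson et al. (2026) propose to authenticate claimed weights by checking that they can produce rankings observed from an API. The security of this check rests on their Theorem 2: fitting a $v\times d$ matrix to a given set of rankings is $\exists\mathbb R$-hard, and hence NP-hard. Their proof takes $d=2$ and hands the forger every feasible ranking.

That theorem leaves a forger three options. He can use more columns than the target has. He can give up on some rankings, since the verifier checks only a few. He can also hope that hard instances are too rare, or need too much precision, for anyone to generate them. The authors themselves leave cryptographic security open.

We construct signatures that defeat all three options. Theorem 1 keeps the original setting of two columns and a fully disclosed signature. It shows that forging remains hard when the forger has polynomially many columns and needs only a polynomially small fraction of the rankings. Theorem 2 shows that efficiently generated models with cryptographically unforgeable ranking signatures exist if and only if one-way functions do.

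| | Finlayson et al. (2026) | This paper |
|---|---|---|
| Columns of the target | $2$ | $2$ |
| Columns allowed to the forger | $2$ | $v^c$ |
| Fraction of rankings to match | $1$ | $v^{-c}$ |
| Bits per target weight | unrestricted | polynomial |
| Worst-case hardness | $\exists\mathbb R$ | NP (randomized reductions) |
| Average-case hardness | open | from one-way functions |

The change of complexity class comes with the bound on precision, which makes the target matrix an NP certificate. We do not claim $\exists\mathbb R$-hardness of approximate forging.

## 2 Related Work

The least number of columns that fits a set of rankings is known as *monotone rank*. Deciding monotone rank two is $\exists\mathbb R$-complete (Lienkaemper, 2023). The hardness result of Finlayson et al. comes from the closely related realizability problem for allowable sequences (Hoffmann and Merckx, 2018). Peters (2017) proves $\exists\mathbb R$-completeness for Euclidean preferences in each fixed dimension above one. These results concern exact realization in a prescribed dimension.

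Building on Stade (2026), Dorfer et al. (2026) prove a small constant hardness gap for partially specified order types, with solutions confined to the plane. Arvanitakis et al. (2026) prove inapproximability for selected triplet comparisons. Chawin and Haviv (2025) prove hardness of matrix completion with extra rank, under norm or positivity conditions. In each case the reduction chooses which constraints to reveal. Our reduction must reveal every ranking, and the forged matrix is an arbitrary real matrix.

Several of our tools have earlier sources.

- Encoding arithmetic in planar point sets goes back to von Staudt, Mnëv (1988) and Shor (1991). Confining variables to tiny known ranges is also standard (Abrahamsen and Miltzow, 2019).
- Lemma 1 uses the finite-difference argument for the Darmois–Skitovich theorem (Kagan et al., 1973). Its use of small gaps in a sorted list is related to Kane et al. (2017).
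- Lemma 2 is a real, error-tolerant relative of the moment-matrix rank gaps of Guruswami et al. (2026) over finite fields. Hankel matrices play a similar role in recent lattice hardness proofs, such as Hair and Sahai (2026). Packing a Boolean solution into one real number follows Pardalos and Vavasis (1991).
- Lemma 3 is a hitting-set argument in the spirit of Heintz and Schnorr (1980).
- The splitting of constants into shares in Section 4 follows the private circuits of Ishai et al. (2003).

## 3 Token rankings force wide models to do arithmetic

A ranking is a strict ordering of the tokens. It is *feasible* for $W$ if it is the order of the entries of $Wh$ for some $h$. We write $\mathcal R(W)$ for the set of feasible rankings, and call the number of columns the *width*. Feasibility is invariant under reversal and can be checked by linear programming. A *test* is a set of pairwise token comparisons, and $W$ *passes* it if some ranking in $\mathcal R(W)$ obeys them all.

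Throughout, $D$ is the forger's width and is at least a large absolute constant. The notation $\mathrm{poly}(D)$ denotes a quantity bounded by a fixed polynomial in $D$.

This section builds tests that a matrix of width two passes by evaluating a circuit. We then show that a matrix of width $D$ can pass them only by doing something similar.

**Definition 1 (Circuit).** A *circuit* has a finite set of wires and a set of gates $e+e'=e''$, whose *inputs* are $e,e'$. The wires include $0$, $1$, and wires $e_{ig}$ for $i\in[I]$ and $g$ in a finite set $G$. Every wire $e$ has the gate $e+0=e$. A *valuation* gives the wires values in $[-20,20]$ that satisfy the gates, with value $1$ on wire $1$. It also specifies numbers $s_i,y_g\in[-2,2]$ such that $e_{ig}$ has value $s_iy_g$.

Fix a circuit and a precision parameter $J$, and put
$$n=2D^2,\qquad H=10n^5,\qquad B=100H,\qquad A_t=2B(2n^2+t^2),\qquad A=A_n .$$

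**Tokens.** At each $(i,t)\in[I]\times[n]$, certain tokens have a *formal logit*, which is a formal integer combination of wires. An integer $a$ stands for $a$ times the wire $1$.

- The *shared tokens* are $[a,k,e]$ and $[a,k,g]$, for integers $|a|\le2A$ and $0\le k\le H$, wires $e$, and $g\in G$. Their formal logits at $(i,t)$ are $a+ke$ and $a+ke_{ig}$. We abbreviate $[a,0,1]$ to $[a]$.
- There is a *line token* for each $i$, each gate with inputs $e,e'$, and each pair $\omega,\omega'$ of expressions $a+ke+k'e'$ with integer coefficients in $[-2A,2A]$. Its formal logit at $(i,t)$ is $\omega+t\omega'$. It has none for other values of $i$.

Two tokens, possibly equal, are *tied* at $(i,t)$ if both of the following hold:

- Their formal logits differ by an integer multiple, possibly zero, of $e+e'-e''$ for some gate.
- One of the two formal logits is $a+ke+k'e'$, for the inputs $e,e'$ of some gate, with $|a|\le A_t$ and $|k|,|k'|\le H$. We call this expression the *level* of the tie.

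Let $q$ be $D^2J$ times an upper bound on the number of ties at any $(i,t)$. For each $(i,t)$, each tie there, and each $j\in[J]$, add a *ruler* of tokens $\rho_{j,0},\dots,\rho_{j,q}$.

**Tests.** For $u\in[q]$, test $(i,t,u)$ requires the following.

1. Tokens whose formal logits at $(i,t)$ are different integers are ordered as those integers are.
2. For each tie at $(i,t)$:
   - each of its rulers is increasing;
   - ruler $1$ lies between $[-A_t-B]$ and $[A_t+B]$;
   - ruler $j+1$ lies between $\rho_{j,u-1}$ and $\rho_{j,u}$;
   - both tied tokens lie between $\rho_{J,u-1}$ and $\rho_{J,u}$.

We call the tests with first index $i$ *family $i$*.

**A valuation passes every test in width two.** The row
$$P(\tau,\varepsilon;\alpha,\beta)=(\alpha-\tau\beta/\varepsilon,\ \beta/\varepsilon)$$
has logit $\alpha+\beta x$ at the hidden state $(1,\tau+x\varepsilon)$. Given a valuation, identify expressions with their values and assign rows as follows.

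| Token | Row |
|---|---|
| $[a,k,e]$ | $(a+ke,\ 0)$ |
| $[a,k,g]$ | $(a,\ ky_g)$ |
| line token $(i,\omega,\omega')$ | $P(s_i,\varepsilon_1;\omega,\omega')$ |
| $\rho_{j,l}$ for a tie of level $\omega$ at $(i,t)$ | $P\big(s_i+t\varepsilon_1,\varepsilon_2;\ \omega+(4q)^{-j}(l+\tfrac12),\ -(4q)^{-j}\big)$ |

The *slope* of test $(i,t,u)$ is $\tau=s_i+t\varepsilon_1+u\varepsilon_2$. At the hidden state $(1,\tau)$, the ruler token in the table has logit exactly $\omega+(4q)^{-j}(l+\frac12-u)$. A token with a formal logit deviates from its value by $O(H(n\varepsilon_1+q\varepsilon_2)+Aq\varepsilon_2/\varepsilon_1)$. Choose powers of two $\varepsilon_2\ll\varepsilon_1$, of polynomial bit length, that make this deviation less than $(4q)^{-J}/4$. Every comparison of the test then holds with margin at least $(4q)^{-J}/4$.

The following converse applies to much wider matrices.

**Lemma 1.** *There are $K_0=2^{\mathrm{poly}(D)}$ and $D\le E_0=\mathrm{poly}(D)$, independent of the circuit and of $J$, with the following property. Suppose $2^J\ge K_0$, and let $W'$ have width at most $D$. Then there are subspaces $\mathcal X\subseteq\mathbb R^{\text{wires}}$ and $\mathcal Y\subseteq\mathbb R^G$ of dimension at most $E_0$ such that, whenever $W'$ passes more than a $2/D$ fraction of family $i$, some $\lambda\in\mathcal X$ satisfies:*

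1. *$\lambda(1)=1$, and $|\lambda(e)|\le K_0$ for every wire;*
2. *$|\lambda(e)+\lambda(e')-\lambda(e'')|\le K_02^{-J}$ for every gate;*
3. *$(\lambda(e_{ig}))_{g\in G}$ is within $K_02^{-J}$ of $\mathcal Y$ in the maximum norm.*

The proof is in Appendix A. The vector $\lambda$ may change with $i$, but the two subspaces are common to all families.

## 4 The ranking signature cannot be forged even approximately

A $v\times2$ matrix is in *general position* if its rows have distinct second coordinates and no two segments joining pairs of rows are parallel. As $\tau$ increases, the ranking at $(1,\tau)$ then changes by adjacent swaps, with each pair swapped once. Such a sequence is called a *simple allowable sequence* (Goodman and Pollack, 1980). The set $\mathcal R(W)$ consists of the $\binom v2$ rankings that follow the swaps, together with their reversals.

**Theorem 1.** *There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm solves the following problem with probability $2/3$ for all large $v$.*

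*The input is the list $\mathcal R(W)$, for a hidden $W\in\mathbb Z^{v\times2}$ in general position whose entries have at most $v^{1/c}$ bits. The output is a rational matrix $W'$ of width at most $v^c$ such that*
$$|\mathcal R(W')\cap\mathcal R(W)|\ \ge\ v^{-c}\,|\mathcal R(W)| .$$

We reduce from Subset Sum. The precise guarantee, which we use again in Section 5, is as follows.

**Proposition 1.** *There is a randomized algorithm that takes a Subset Sum instance of bit length at most $D$ and runs in time $\mathrm{poly}(D)$. It either rejects or outputs a list $\mathcal L$ of rankings of $v$ tokens, where $v$ depends only on $D$ and $D\le v\le\mathrm{poly}(D)$. Each of the following holds with probability $1-2^{-\Omega(D)}$.*

*(a) For any fixed solution of the instance, $\mathcal L=\mathcal R(W)$. Here $W\in\mathbb Z^{v\times2}$ is a matrix in general position, computable in polynomial time from the solution and the algorithm's coins.*

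*(b) If there is no solution, then either the algorithm rejects, or every real matrix of width at most $D$ makes at most a $6/D$ fraction of $\mathcal L$ feasible.*

The proof needs two more lemmas. The first turns Subset Sum into a gap between rank one and large approximate rank. Write $\mathrm{sv}_R(M)$ for the $R$th largest singular value of $M$.

**Lemma 2.** *Given integers $R,K\ge2$ and a Subset Sum instance of bit length at most $R$, one can compute the following in time polynomial in $R$ and $\log K$: a set $G$ with a distinguished element $o$, a dyadic number $\sigma\in(0,\frac12)$, and a system $\mathcal E$ of homogeneous linear equations on $\mathbb R^{G\times G}$ with dyadic coefficients in $[-1,1]$. They have two properties.*

*(a) From a solution one can compute, in the same time, a dyadic vector $\phi\in[-1,1]^G$ with $\phi_o=1$ such that $\phi\phi^\top$ satisfies $\mathcal E$.*

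*(b) Suppose there is no solution. If $M$ has entries in $[-K,K]$, has $M_{oo}\ge\frac12$, and satisfies each equation of $\mathcal E$ up to error $\sigma$, then $\mathrm{sv}_{R+1}(M)>\sigma$.*

The second says that matrices of large approximate rank cannot send many random vectors into one small subspace. This holds even when the matrices are chosen after the vectors, as long as they come from a small subspace themselves.

**Lemma 3.** *Let $E\ge1$ be an integer, and put $R=7E$, $n_0=14|G|^2$ and $I=Dn_0$. There is an integer $p\ge D$, polynomial in $D,E,|G|$ and $\log(K/\sigma)$, with the following property. Draw $r_1,\dots,r_I$ independently and uniformly from $(2^{-p}\mathbb Z\cap[0,1))^G$. With probability at least $1-2^{-p}$, for all subspaces $\mathcal M\subseteq\mathbb R^{G\times G}$ and $\mathcal V\subseteq\mathbb R^G$ of dimension at most $E$, fewer than $n_0$ indices $i$ admit a matrix $M_i\in\mathcal M$ with*
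$$\text{entries in }[-K,K],\qquad \mathrm{sv}_R(M_i)>\sigma,\qquad \operatorname{dist}(M_ir_i,\mathcal V)\le2^{-2p}.$$

These lemmas are proved in Appendices B and C.

**Proof of Proposition 1.** Take $K_0,E_0$ from Lemma 1, and set
$$\delta=2^{-D},\qquad K=\delta^{-2}(K_0+1),\qquad E=2E_0+2,\qquad R=7E .$$
Apply Lemma 2, and then draw the $r_i$ as in Lemma 3. Every count and scale below is set from a worst-case bound, with unused indices, unknowns, equations or tokens added as needed. These parameters therefore depend only on $D$.

*Step 1: a linear system with a tiny solution.* Draw $\bar s_i$ and $\bar y_g$ independently and uniformly from $\delta\mathbb Z\cap[0,1)$. Introduce unknowns $\xi_g,\xi_{gh},\xi'_{ig}$. Require the matrix $(\xi_{gh})$ to satisfy $\mathcal E$, and require
$$\xi_{oo}=\delta^2,\qquad \xi'_{ig}=\bar s_i\xi_g+\bar y_g\sum_h r_{ih}\xi_h+\sum_h r_{ih}\xi_{gh}. \tag{1}$$
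A Subset Sum solution gives a vector $\phi$ by Lemma 2. Put $s_i=\bar s_i+\delta\langle r_i,\phi\rangle$ and $y_g=\bar y_g+\delta\phi_g$. The system is then solved by
$$\xi_g=\delta\phi_g,\qquad \xi_{gh}=\delta^2\phi_g\phi_h,\qquad \xi'_{ig}=s_iy_g-\bar s_i\bar y_g .$$

All coefficients are dyadic and lie in $[-1,1]$. Expand them in binary, and introduce unknowns for zero, for repeated halves, and for running sums. The system becomes $\mathrm{poly}(D)$ *elementary equations*: one is $\xi_{oo}=\delta^2$, and the others have the form $\xi_\alpha+\xi_\beta=\xi_\gamma$. In the intended solution, every unknown is dyadic with $\mathrm{poly}(D)$ bits and has magnitude at most $\mathrm{poly}(D)\delta$.

*Step 2: the circuit.* Each unknown $\xi_\alpha$ gets a wire $x_\alpha$ with intended value $\bar x_\alpha+\xi_\alpha$. For $\xi'_{ig}$ this wire is $e_{ig}$, and its offset $\bar x_\alpha$ is $\bar s_i\bar y_g$. All other offsets are independent and uniform in $\delta\mathbb Z\cap[0,1)$.

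An elementary equation now reads $\Psi=\chi$. Here $\Psi$ is $x_{oo}$ or $x_\alpha+x_\beta-x_\gamma$, and $\chi\in\delta^2\mathbb Z\cap(-1,2)$ is known to the algorithm. Independently for each equation, draw *shares* $\chi_1,\dots,\chi_5\in\delta^2\mathbb Z\cap[0,1)$ uniformly, subject to $k=\chi-\sum_l\chi_l$ being an integer. Then $|k|\le5$, and any four shares are independent and uniform whatever $\chi$ is.

Give each share a wire. Add gates that compute $\Psi-\chi_1-\dots-\chi_5-k$ one term at a time, treating $k$ as $|k|$ terms $\pm1$. The last result is the wire $0$.

Pin each share $\chi_l$ to its value through its binary digits $\beta_j\in\{0,1\}$:
$$\chi^{(0)}=\chi_l,\qquad 2\chi^{(j)}=\chi^{(j+1)}+\beta_j,\qquad \chi^{(2D)}=0 .$$
Each step takes two gates. We give *colour $l$* to these gates, to the new wires in this chain, and to the gates $e+0=e$ of those wires. The wires $\chi_l$, $0$ and $1$ stay uncoloured.

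The algorithm can build this circuit without a solution, and a solution gives a valuation of it. Form the tokens and tests of Section 3, with $J=\mathrm{poly}(D)$ as specified in Step 5. The row of each token is built from at most one gate, where $[a,k,e]$ is built from $e+0=e$. The token inherits that gate's colour, if it has one.

*Step 3: the matrix $W$.* Suppose a solution is given, and place the tokens as in Section 3. Let there be $v_0$ tokens and $T$ tests so far, and put $N=Dv_0$. For $k=1,\dots,TN$, add an uncoloured *padding token* $p_k$ with row $\Theta^k(-\tau_k,1)$, where $\tau_k$ is the slope of test number $k\bmod T$.

For $k'<k$, the tokens $p_k$ and $p_{k'}$ swap at a slope within $O(1/\Theta)$ of $\tau_k$. Each test holds with margin at its own slope. So a large enough power of two $\Theta=2^{\mathrm{poly}(D)}$ ensures:

$(\ast)$ For all $k'<k$, the ranking that follows the swap of $p_k$ and $p_{k'}$ obeys test $k\bmod T$.

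Number all $v=v_0+TN$ tokens, and add $\varepsilon_3(2^b,4^b)$ to row $b$. For two distinct pairs of rows, the determinant of their difference vectors is quadratic in $\varepsilon_3$. Its coefficients have $\mathrm{poly}(D)$ bits, and its leading coefficient is nonzero because the sums $2^a+2^b$ are distinct. Differences of second coordinates are likewise nonzero polynomials in $\varepsilon_3$. A small enough power of two $\varepsilon_3=2^{-\mathrm{poly}(D)}$ therefore gives general position and preserves $(\ast)$. Clearing denominators gives $W$.

*Step 4: computing $\mathcal R(W)$ without the solution.* The allowable sequence of $W$ is determined by the signs of these determinants and differences. Each sign involves at most four tokens, so some colour $l\in[5]$ is absent from them.

Let $z$ list the values of the $s_i$, the $y_g$, and the wires $x_\alpha$ other than the $e_{ig}$. Let $\bar z$ list the corresponding random numbers $\bar s_i,\bar y_g,\bar x_\alpha$. The algorithm knows $\bar z$, and $\|z-\bar z\|_\infty\le\mathrm{poly}(D)\delta$. Let $C_l$ be the collection of all shares, from all equations, whose index is not $l$. It is independent of $\bar z$.

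Given $C_l$, a wire of a colour other than $l$ is a constant. An uncoloured wire is a polynomial of degree at most two in $O(1)$ coordinates of $z$, after the substitutions
$$e_{ig}=s_iy_g,\qquad \chi_l=\Psi-k-\sum_{l'\ne l}\chi_{l'} .$$
The rows of our four tokens therefore have degree at most three in $z$. The sign we want is that of $F(z)$, for a known polynomial $F$ of degree at most six in $O(1)$ variables. The algorithm predicts it to be the sign of $F(\bar z)$.

The wiring depends on $\bar z$, so $F$ need not be independent of $\bar z$. However, $F$ belongs to a list of $\mathrm{poly}(D)$ polynomials determined by $C_l$ alone. Indeed, under any wiring:

- an uncoloured wire is specified by at most three unknowns, an equation number and $O(1)$ further bits;
- a coloured wire is specified by a share and a position in its chain;
- a row is specified by at most two wires and $O(1)$ integers of magnitude $\mathrm{poly}(D)$.

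Condition on $C_l$, take a nonzero polynomial $F$ in this list, and scale its largest coefficient to have magnitude one. It is $O(1)$-Lipschitz on bounded sets. By the inequality of Carbery and Wright (2001), in degree at most six and bounded dimension, the subset of the unit cube on which $|F|\le x$ has measure $O(x^{1/6})$. If $F(z)$ and $F(\bar z)$ differ in sign, then $|F|\le\mathrm{poly}(D)\delta$ on the entire grid cell of $\bar z$. This has probability at most $\mathrm{poly}(D)\delta^{1/6}$. A union bound over the five lists shows that all predictions are correct with probability $1-2^{-\Omega(D)}$.

The predictions are defined whether or not a solution exists. The algorithm rejects unless they describe a simple allowable sequence satisfying $(\ast)$. Otherwise it outputs the rankings of that sequence and their reversals. This proves (a).

*Step 5: instances without a solution.* Assume the event of Lemma 3. Suppose that a matrix $W'$ of width at most $D$ passes more than a $3/D$ fraction of all tests. Then it passes more than a $2/D$ fraction of at least $I/D=n_0$ families. For each such family $i$, take $\lambda$ from Lemma 1 and put
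$$\hat\xi_\alpha=\lambda(x_\alpha)-\bar x_\alpha,\qquad M_i=\delta^{-2}(\hat\xi_{gh})_{g,h\in G}.$$
The entries of $M_i$ lie in $[-K,K]$.

Since $\lambda(1)=1$, the gates force $\lambda(0)$ to be close to $0$ and each share wire to be close to its share. Hence $\hat\xi$ satisfies the elementary equations, and then $\mathcal E$ and (1), up to error $2^{\mathrm{poly}(D)-J}$. The polynomial here does not depend on $J$.

Let $\mathcal M$ be spanned by $(\bar x_{gh})_{g,h}$ and the projection of $\mathcal X$ to the wires $x_{gh}$. Let $\mathcal V$ be spanned by $\mathcal Y$, the projection of $\mathcal X$ to the wires $x_g$, and the two vectors $(\bar x_g)_g$ and $(\bar y_g)_g$. Both spaces have dimension at most $E$, and neither depends on $i$. We have $M_i\in\mathcal M$. Solving (1) for its last sum shows that $M_ir_i$ is within $2^{\mathrm{poly}(D)-J}$ of $\mathcal V$.

Fix $J=\mathrm{poly}(D)$ so that $2^J\ge K_0$ and all these errors, including the factor $\delta^{-2}$, are below $\min(\sigma,2^{-2p})$. Lemma 2(b) gives $\mathrm{sv}_R(M_i)>\sigma$ for $n_0$ indices $i$, which contradicts Lemma 3.

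So $W'$ fails at least $(1-3/D)T$ tests. If the algorithm did not reject, then $(\ast)$ assigns to each test at least $TN(N-1)/2$ rankings that obey it, and different tests receive different rankings. All rankings assigned to a failed test are infeasible for $W'$, as are their reversals. The infeasible fraction of $\mathcal L$ is therefore at least
$$\Big(1-\frac3D\Big)\frac{T^2N(N-1)}{(TN+v_0)^2}\ \ge\ 1-\frac6D .$$
This proves (b). ∎

**Proof of Theorem 1.** Choose $c>0$ so that, for all large $D$, we have $v^c\le D/7$ and the entries of $W$ have at most $v^{1/c}$ bits. Given a Subset Sum instance, run the algorithm of Proposition 1, and answer no if it rejects. Otherwise run the supposed forger on $\mathcal L$ for its allotted time. Answer yes if it returns a matrix of width at most $D$ that makes more than a $6/D$ fraction of $\mathcal L$ feasible. Solvable instances are accepted with probability at least $2/3-o(1)$, and unsolvable ones with probability $o(1)$. Thus Subset Sum is in BPP. ∎

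## 5 Ranking signatures can be cryptographically unforgeable

We now consider the verification procedure itself. A *generator* is a randomized polynomial-time algorithm that, on input $1^\kappa$, outputs a rational $v(\kappa)\times d(\kappa)$ matrix $W$ and a Boolean circuit that samples hidden states with no tied logits. A polynomial-time attacker requests as many independent sample rankings as he likes, and outputs a matrix $W'$. He *wins at width $w$* if $W'$ has width at most $w$ and one fresh sample ranking is feasible for it.

**Theorem 2.** *There is a constant $c>0$ for which the following hold.*

*(a) Suppose one-way functions exist, and let $d(\kappa)\ge2$ be polynomially bounded and efficiently computable. There is a generator of width $d$, with $v^c\ge\kappa d$, against which every attacker wins at width $v^c$ with probability at most $v^{-cd}+\kappa^{-\omega(1)}$. In particular, this probability is negligible when $d\to\infty$.*

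*(b) Suppose that, for some generator, every attacker wins at width $d$ with negligible probability. Then one-way functions exist.*

**Proof.** (a) One-way functions yield a pseudorandom generator $\Gamma:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ (Håstad et al., 1999). The standard NP-completeness reductions map a string $x$ to a Subset Sum instance that is solvable exactly when $x$ is in the range of $\Gamma$. They also map a preimage to a solution. Let $D$ be a sufficiently large power of $\kappa d$.

Our generator draws a seed, sets $x=\Gamma(\text{seed})$, and computes the $v_1\times2$ matrix $W_1$ of Proposition 1. If $d=2$, it outputs $W_1$, with hidden states chosen to give the uniform distribution on $\mathcal R(W_1)$. Put $b=1$ in this case.

If $d\ge3$, it takes $b=\lfloor(d-1)/2\rfloor$ copies of $W_1$ on disjoint tokens and disjoint columns. One more column holds each token's copy number, and any remaining column is zero. A hidden state selects an independent uniform ranking for each copy, and puts a large weight on the copy number. A sample is thus a concatenation of $b$ independent uniform elements of $\mathcal R(W_1)$. In all cases $b\ge d/4$ and $v=bv_1\le v_1^2$.

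Given an attacker, build a distinguisher for $\Gamma$. On input $x$, it runs the algorithm of Proposition 1 and outputs $0$ if that algorithm rejects. Otherwise it simulates the samples using $\mathcal L$, and outputs $1$ if the attacker wins at width $D$.

For pseudorandom $x$, Proposition 1(a) shows that this simulates the real game up to negligible error. A uniform $x$ is outside the range of $\Gamma$ except with probability $2^{-\kappa}$. Proposition 1(b) then applies to the restriction of $W'$ to each copy. The copies in the fresh sample are independent, so the distinguisher outputs $1$ with probability at most $(6/D)^b$ plus a negligible term. By pseudorandomness, the same bound holds in the real game. For a small absolute constant $c$, we have $v^c\le D$ and $(6/D)^b\le v^{-cd}$. Our choice of $D$ gives $v^c\ge D^c\ge\kappa d$.

(b) We use the Occam argument of Blumer et al. (1987). Let $L$ be a polynomial bound on the bit length of the generator's matrices. Consider the function that maps the coins for the generator and for $L+\kappa$ samples to $1^\kappa$ and the resulting rankings. Inverting it yields a matrix of width $d$ and length at most $L$ for which all these rankings are feasible.

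A fixed matrix that fits a fresh sample with probability below $1/2$ fits all the samples with probability at most $2^{-L-\kappa}$. There are at most $2^{L+1}$ candidate matrices. An inverter with success probability $\epsilon$ therefore gives an attacker who wins with probability at least $(\epsilon-2^{1-\kappa})/2$. Hence $\epsilon$ is negligible, and the function is one-way. ∎

For constant $d$, the exponent in $v^{-cd}$ is optimal up to an absolute constant factor. A model has at most $v^{2d}$ feasible rankings (Cover, 1967), so a single column that reproduces one observed ranking already wins with probability at least $v^{-2d}$.

Part (a) also covers APIs that reveal only the top $k$ tokens. For $d\ge3$, call the vocabulary size of our construction $k$, and append polynomially many tokens that the copy-number column keeps at the bottom. The top-$k$ rankings are exactly the old rankings, so they resist forgeries of width $k^c$.

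Some polynomial limit in $k$ is unavoidable. With rows $(j,j^2,\dots,j^{2k})$, every top-$k$ ranking is feasible. To obtain one, use the logits $-Q(j)^2$ up to an additive constant, where $Q$ is a suitable small perturbation of the degree-$k$ polynomial that vanishes on the chosen tokens.

## 6 Conclusion

There are ranking signatures of width two that remain hard to forge when the whole signature is public, the forger is polynomially wider than the target, and almost every ranking may be missed. Under the minimal cryptographic assumption, one can also generate models for which a single fresh ranking exposes an efficient forgery with all but negligible probability.

These results concern specially constructed matrices with polynomially many bits per weight. They do not establish the security of any trained model. The constant $c$ that our proof yields is very small, and it remains open whether the forger's width can be raised to $v^{1-\epsilon}$. It would also be useful to derandomize the reduction and to obtain similar guarantees with $O(\log v)$-bit weights.

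## References

- M. Abrahamsen and T. Miltzow. Dynamic toolbox for ETRINV. arXiv preprint, 2019.
- D. Arvanitakis, V. Chatziafratis and Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.
- D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.
- T. Cover. The number of linearly inducible orderings of points in $d$-space. *SIAM Journal on Applied Mathematics*, 1967.
- J. Dorfer, B. Hahn, J. Kirn, T. Miltzow and B. Vogtenhuber. Hardness of approximation in $\exists\mathbb R$: collinearity logic, order types, and stretchability. arXiv:2612.05853, 2026.
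- M. Finlayson, A. Grivas, X. Ren and S. Swayamdipta. Token rankings are unforgeable language model signatures. arXiv:2606.04459, 2026.
- J. Goodman and R. Pollack. On the combinatorial classification of nondegenerate configurations in the plane. *Journal of Combinatorial Theory A*, 1980.
- V. Guruswami, X. Ren and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.
- I. Hair and A. Sahai. Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529, 2026.
- J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.
- J. Heintz and C. Schnorr. Testing polynomials which are easy to compute. *STOC*, 1980.
- U. Hoffmann and K. Merckx. A universality theorem for allowable sequences with applications. arXiv preprint, 2018.
- Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.
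- A. Kagan, Yu. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- D. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- C. Lienkaemper. Using oriented matroids to find low rank structure in presence of nonlinearity. arXiv:2312.17365, 2023.
- N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Topology and Geometry: Rohlin Seminar*, 1988.
- P. Pardalos and S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1991.
- D. Peters. Recognising multidimensional Euclidean preferences. *AAAI*, 2017.
- P. Shor. Stretchability of pseudolines is NP-hard. *Applied Geometry and Discrete Mathematics*, 1991.
- J. Stade. Probabilistically checkable proofs for the existential theory of the reals. arXiv:2605.23517, 2026.

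## Appendix A. Passing the tests yields an additive functional

We prove Lemma 1. Subtract the row of $[0]$ from every row of $W'$, which changes no ranking. Let $V$ be the resulting column space, viewed as a space of functions on tokens. Then $\dim V\le D$, and $f[0]=0$ for all $f\in V$.

The norm of a polynomial is the sum of the absolute values of its coefficients. In this appendix, $\approx$ means equality up to $2^{\mathrm{poly}(D)-J}$, with a polynomial that depends on neither the circuit nor $J$.

Fix a family $i$ as in the lemma. Call $t\in[n]$ *good* if $W'$ passes test $(i,t,u)$ for more than $q/D$ values of $u$. At least $2D+1$ values of $t$ are good, since otherwise the passed fraction would be at most $1/D+2D/n=2/D$.

**Tied tokens receive almost equal logits.** Fix a good $t$. For each passed test $(i,t,u)$, choose $f^{(u)}\in V$ that obeys it. Call $u$ *heavy* for a ruler $\rho$ of $(i,t)$ if
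$$f^{(u)}(\rho_u)-f^{(u)}(\rho_{u-1})>\tfrac12\big(f^{(u)}(\rho_q)-f^{(u)}(\rho_0)\big).$$
If $D+1$ values were heavy for one ruler, the matrix $\big(f^{(u)}(\rho_{u'})-f^{(u)}(\rho_{u'-1})\big)_{u,u'}$ on those values would be strictly diagonally dominant. It would have rank $D+1$, which is impossible.

There are at most $q/D^2$ rulers at $(i,t)$, so some passed $u$ is heavy for none of them. Call its function $f_t$, and scale it so that $f_t[A_t+B]-f_t[-A_t-B]=1$. Each nested ruler at least halves the available interval. Hence tokens tied at $(i,t)$ have $f_t$-values in $[-1,1]$ that differ by at most $2^{-J}$.

**Most of the $f_t$ vary away from the endpoints.** Put
$$\Delta_t=f_t[A_t-B/4]-f_t[-A_t+B/4].$$
For each good $x$, take line tokens $b_x^\pm$ whose formal logits at $(i,t)$ are
$$\pm\big(A_t-2B(t-x)^2+3B/2\big).$$
The bracket is a positive integer and is affine in $t$. It exceeds $A_t+B$ at $t=x$, and is at most $A_t-B/2$ elsewhere. So the matrix $\big(f_t(b_x^+)-f_t(b_x^-)\big)_{t,x}$ has diagonal entries above $1$, and the other entries of row $t$ lie in $(0,\Delta_t)$. By diagonal dominance again, at most $D$ good values have $\Delta_t<1/D$.

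Take $D+1$ of the other good values. Their functions are linearly dependent. Dividing a dependence by its largest coefficient gives
$$f:=f_{t_0}=\sum_{t\in S}c_tf_t,\qquad |c_t|\le1,\quad |S|=D,\quad t_0\notin S,\quad \Delta_{t_0}\ge1/D. \tag{2}$$

**The function $f$ obeys a fixed recurrence.** Fix a gate $e+e'=e''$ and an integer $a$ with $|a|\le A_{t_0}$. Define a linear functional $\Phi$ on polynomials of degree at most $H$ in each of $X$ and $Y$: let $\Phi(X^kY^{k'})$ be the value of $f$ on the line token with $\omega=a+ke+k'e'$ and $\omega'=0$. Put $Q(X)=\prod_{l=1}^n(X^l-1)^2$. We claim that
$$\Phi\big(X^kY^{k'}Q(X)\big)\approx0,\qquad \Phi\big(X^kY^{k'}Q(Y)\big)\approx0\qquad(0\le k,k'\le H-3n^2). \tag{3}$$

Let $a(t)=a\pm4Bt_0(t-t_0)$, with the plus sign when $a\ge0$. Convexity of $A_t$ and the bound $A_t\ge4Bn^2$ give $|a(t)|\le A_t$ for all $t\in[n]$. For $0\le k,k'\le H-n^2$ and $S'\subseteq S$, let $b_{S'}$ be the line token whose formal logit at $(i,t)$ is
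$$a(t)+\Big(k+\sum_{x\in S'}\operatorname{sgn}(t_0-x)(t-x)\Big)e+k'e' .$$
For $t\in S\setminus S'$, the tokens $b_{S'}$ and $b_{S'\cup\{t\}}$ are tied at $(i,t)$. Hence $\sum_{S'}(-1)^{|S'|}f_t(b_{S'})\approx0$ for every $t\in S$. By (2), the same holds for $f$. Using the ties at $(i,t_0)$, this says that
$$\Phi\Big(X^kY^{k'}\prod_{x\in S}\big(X^{|t_0-x|}-1\big)\Big)\approx0 .$$
The product divides $Q$, with a cofactor of degree at most $2n^2$ and norm at most $4^n$. This proves the first half of (3), and the second half is symmetric.

**A polynomial logarithm.** By Hermite interpolation, there is a polynomial $\ell(X)=\sum_k\ell_kX^k$ of degree at most $5n^5$ such that
$$\ell(X)=\log(X/\zeta)+O\big((X-\zeta)^{4n+1}\big)$$
near every root of unity $\zeta$ of order at most $n^2$. Put $Q_+=Q/(X-1)^{2n}$, which has nonnegative coefficients and constant term $1$. There are identities
$$\ell(XY)-\ell(X)-\ell(Y)=U_1(X,Y)Q(X)+U_2(X,Y)Q(Y), \tag{4}$$
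$$(X-1)Q_+(X)=U_3(X)\ell(X)+U_4(X)Q(X), \tag{5}$$
in which $\deg U_3<2n^2$ and every $U_j$ has degree at most $5n^5$ in each variable.

For (4), let $\zeta,\zeta'$ be roots of $Q$. Their product has order at most $n^2$, so the left side vanishes to order above $4n$ at $(\zeta,\zeta')$. Roots of $Q$ have multiplicity at most $2n$. The remainder of the left side modulo $Q(X)$ and $Q(Y)$ is therefore zero, by uniqueness of Hermite interpolation in each variable.

For (5), every root of $Q$ is a simple root of $\ell$ and is a root of $(X-1)Q_+$. So $\gcd(\ell,Q)$ divides $(X-1)Q_+$, and Bézout's identity applies.

The conditions on $\ell$ say that $X^l-1$ divides $\ell$ and $(X^l-1)^{4n}$ divides $X\ell'-1$, for all $l\le n^2$. They form a solvable rational linear system of bit size $\mathrm{poly}(D)$. Once a solution of polynomial bit size is fixed, so do (4) and (5). By Cramer's rule, $\ell$ and the $U_j$ can be taken rational with norm $2^{\mathrm{poly}(D)}$.

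**The additive functional.** For $|a|\le A_{t_0}$ and each wire $e$, define
$$\Lambda_a(e)=\sum_k\ell_k\,f[a,k,e].$$
Then $|\Lambda_a(e)|\le2^{\mathrm{poly}(D)}$. For each gate, the ties together with (3) and (4) give
$$\Lambda_a(e'')-\Lambda_a(e)-\Lambda_a(e')\approx\Phi\big(\ell(XY)-\ell(X)-\ell(Y)\big)\approx0 .$$
The ties also give $\Lambda_a(e_{ig})\approx\sum_k\ell_kf[a,k,g]$.

It remains to find a base point at which $\Lambda_a(1)$ is not too small. By (2), some $a$ with $|a|\le A_{t_0}-B/4$ has $f[a+1]-f[a]\ge1/(2AD)$. Take $\Phi$ for this $a$ and the gate $1+0=1$, so that $\Phi(X^k)\approx f[a+k]$. Since $f[\cdot]$ is increasing, $\Phi((X-1)Q_+)$ is at least $1/(2AD)$, up to an error $\approx0$. By (3) and (5),
$$\Phi\big((X-1)Q_+\big)\approx\Phi(U_3\ell)\approx\sum_{0\le j<2n^2}(U_3)_j\,\Lambda_{a+j}(1).$$
Every base point here satisfies $|a+j|\le A_{t_0}$. If $K_0$ is large enough and $2^J\ge K_0$, some $a'=a+j$ therefore has $|\Lambda_{a'}(1)|\ge2^{-\mathrm{poly}(D)}$. Set $\lambda=\Lambda_{a'}/\Lambda_{a'}(1)$.

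Finally, let $\mathcal X$ and $\mathcal Y$ be the sums, over all $|a|\le A$, of the images of $V$ under the respective linear maps
$$f\mapsto\Big(\sum_k\ell_kf[a,k,e]\Big)_e\qquad\text{and}\qquad f\mapsto\Big(\sum_k\ell_kf[a,k,g]\Big)_g .$$
These spaces do not depend on $i$, and have dimension at most $E_0=D(2A+1)$. We have $\lambda\in\mathcal X$, and all three conclusions hold for a large enough $K_0=2^{\mathrm{poly}(D)}$. ∎

## Appendix B. Bounded matrices of low approximate rank encode solutions

We prove Lemma 2. Notation not in its statement is local to this appendix.

**Construction.** Let the instance have positive integers $a_1,\dots,a_m$ and target $a_0$. Let $\eta$ be the largest power of two with $\eta\,16^{m+1}\sum_{j=0}^ma_j\le1$. For $h\in\{0,1\}$, put
$$w_{hj}=\tfrac12+h\eta16^{j-1}a_j\in[\tfrac12,\tfrac9{16}],\qquad \zeta_h=-h\eta16^ma_0 .$$
If bits $b_j$ and numbers $\alpha_j$ satisfy $\alpha_{j-1}=b_jw_{hj}+\alpha_j/16$ for all $j\in[m]$, then
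$$\alpha_0=\frac12\sum_j16^{1-j}b_j+h\eta\Big(\sum_{j\ge1}a_jb_j-a_0\Big)+16^{-m}(\alpha_m-\zeta_h). \tag{6}$$

Let $\epsilon=2^{-CmR^2}\eta$ for a large absolute constant $C$. Choose the least $L$ with $2\cdot6^RK2^{-L}\le\epsilon^{R+2}$, and put $\sigma=2^{-L}$ and $N=RL+4R$. The set $G$ consists of a root block $\{0,\dots,N\}$, with $o=0$, and a block $\{0,\dots,N\}^2$ for each $(h,j,b)\in\{0,1\}\times[m]\times\{0,1\}$.

A matrix $M$ defines complex-linear functionals on polynomials. In the root block, let $\mu(X^k)=M_{0,k}$. In block $(h,j,b)$, let $\nu_{hjb}(X^iY^k)=M_{(0,0),(i,k)}$. Put $\mu_{h0}(X^iY^k)=\mu(X^{i+k})$, and $\mu_{hj}=\nu_{hj0}+\nu_{hj1}$ for $j\ge1$.

The system $\mathcal E$ has three groups of equations. Within each block, for $k+l\le N$,
$$M_{l,k}=\mu(X^{k+l}),\qquad M_{(0,l),(i,k)}=\nu_{hjb}(X^iY^{k+l}). \tag{7}$$
For $i\le R$ and $k\le2R$,
$$\mu_{h,j-1}(X^iY^k)=\sum_b\nu_{hjb}\big(X^i(bw_{hj}+Y/16)^k\big), \tag{8}$$
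$$\mu_{hm}(X^iY)=\zeta_h\,\mu_{hm}(X^i). \tag{9}$$

**Part (a).** Given a solution $(b_j)$, run the recursion backwards from $\alpha_m^{(h)}=\zeta_h$ for each $h$. All values lie in $[-1,1]$, and by (6) both runs end at the same number $\theta$. Let $\phi$ have entries $\theta^k$ in the root block, and $\mathbf 1[b_j=b]\,\theta^i(\alpha^{(h)}_j)^k$ in block $(h,j,b)$. Then $\phi\phi^\top$ satisfies (7)–(9).

**Part (b).** Suppose $M$ satisfies the hypotheses but $\mathrm{sv}_{R+1}(M)\le\sigma$. We find a solution in four steps.

*Recurrences with bounded roots.* Fix a block with functional $\nu$. Some unit combination of the rows $(0,0),\dots,(0,R)$ has Euclidean norm at most $\sigma$. By (7), there is a polynomial $P$ of degree at most $R$ and norm $\|P\|\ge1$ with
$$|\nu(X^iY^kP(Y))|\le(1+\|P\|)\sigma\le2\|P\|\sigma\qquad(k\le N-R).$$
Factor $P=\gamma P_0\prod_\beta(1-Y/\beta)$, where $\beta$ runs over the roots of modulus above $2$, and $P_0$ is monic with roots of modulus at most $2$. Suppose there are $s$ large roots. Then $\|P\|\le|\gamma|3^{R-s}(3/2)^s$.

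Multiply $P$ by $\prod_\beta\sum_{l<L}(Y/\beta)^l$, which has degree at most $RL$ and norm at most $2^s$. The result is $\gamma P_0\prod_\beta(1-(Y/\beta)^L)$, and the last product differs from $1$ by a polynomial of norm at most $2^{R-L}$. The entries of $M$ are bounded by $K$, so
$$|\nu(X^iY^kP_0(Y))|\le2\cdot3^R\sigma+6^RK2^{-L}\le\epsilon^{R+2}\qquad(k\le3R). \tag{10}$$
The same argument applies to $\mu$ in the root block, with a polynomial in $X$.

*Isolating one root.* Write the root block's polynomial $P_0$ as $\prod_{l=1}^r(X-\beta_l)$. Let $\pi_l$ be the product of its first $l$ factors, and put $n_l=\max_{k\le2R}|\mu(X^k\pi_l)|$. Then $n_0\ge\frac12$ and $n_r\le\epsilon^{R+2}$. So there is a first $l<r$ with $n_{l+1}<\epsilon n_l$, and it has $n_l\ge\epsilon^R/2$.

Put $\pi=\pi_l$ and $\alpha_0=\beta_{l+1}$. Induction on $k$ gives
$$|\mu(X^k\pi)-\alpha_0^k\mu(\pi)|\le4^R\epsilon n_l\qquad(k\le2R),$$
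and hence $|\mu(\pi)|\ge4^{-R}n_l/2$.

Replace each bivariate functional $\psi$ by the univariate functional $F\mapsto\psi(\pi(X)F(Y))/\mu(\pi)$, keeping its name. Equations (8)–(10) with $i=0$ now hold with error at most $\epsilon$. Moreover, $|\mu_{h0}(Y^k)-\alpha_0^k|\le2\cdot16^R\epsilon$ for $k\le2R$ and both values of $h$.

*Reading the digits.* Fix $h$. We construct bits $b_j$ and complex numbers $\alpha_j$ with $\alpha_{j-1}=b_jw_{hj}+\alpha_j/16$ and
$$|\mu_{hj}(Y^k)-\alpha_j^k|\le\epsilon_j:=2^{C'(j+1)R^2}\epsilon\qquad(k\le2R). \tag{11}$$
Here $C'$ is an absolute constant, and $C$ is chosen much larger than $C'$. The case $j=0$ was just proved. For the inductive step, write $\alpha=\alpha_{j-1}$ and $w=w_{hj}$, and let $\approx$ denote an error of at most $2^{O(R^2)}\epsilon_{j-1}$.

Define $\psi_b(F)=\nu_{hjb}(F(bw+Y/16))$ for polynomials $F(Z)$. By (10), there is a monic $Q_b$ of degree at most $R$, with roots within $1/8$ of $bw$, such that $\psi_b(Z^kQ_b)\approx0$ for $k\le3R$. By (8) and the inductive hypothesis,
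$$\psi_0(Z^k)+\psi_1(Z^k)\approx\alpha^k\qquad(k\le2R). \tag{12}$$
Applying this to $Q_0Q_1$ gives $|Q_0(\alpha)Q_1(\alpha)|<16^{-2R}$. So $\alpha$ is within $1/16$ of a root, and hence within $3/16$ of $bw$ for some bit $b$.

Put $Q=(Z-\alpha)Q_b$ and $\tilde Q=Q_{1-b}$. Their roots lie in the unit disc, and each root of one is at distance at least $3/16$ from each root of the other. Their resultant therefore has modulus at least $2^{-O(R^2)}$. For $k\le2R$, divide $Z^k$ by $Q\tilde Q$ and solve the Sylvester system for the remainder by Cramer's rule. This gives
$$Z^k=UQ+\tilde U\tilde Q,$$
where both summands have degree at most $2R$, and $U,\tilde U$ have norm $2^{O(R^2)}$.

The functional $F\mapsto\psi_b(F)-F(\alpha)$ is $\approx0$ on the first summand, and $\psi_{1-b}$ is $\approx0$ on the second. By (12), the sum of these two functionals is $\approx0$ on each summand. Hence $\psi_b(Z^k)\approx\alpha^k$ and $\psi_{1-b}(Z^k)\approx0$. Set $b_j=b$ and $\alpha_j=16(\alpha-bw)$. Since
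$$\mu_{hj}(Y^k)=\sum_{b'}\psi_{b'}\big(16^k(Z-b'w)^k\big),$$
we obtain (11).

*Comparing the two runs.* By (9) and (11), each run has $|\alpha_m-\zeta_h|\le3\epsilon_m\le\eta/4$. Let $b$ and $b'$ be the bit strings found for $h=0$ and $h=1$. Both runs start at the same $\alpha_0$, so (6) gives
$$\Big|\frac12\sum_j16^{1-j}(b_j-b'_j)-\eta\Big(\sum_{j\ge1}a_jb'_j-a_0\Big)\Big|\le16^{-m}\eta/2 .$$
The second term inside the absolute value has magnitude at most $16^{-m-1}$. If $b\ne b'$, the first has magnitude at least $7\cdot16^{-m}$, which is impossible. Thus $b=b'$, and the integer $\sum_{j\ge1}a_jb'_j-a_0$ has magnitude below one. So $b'$ solves the instance, a contradiction. ∎

## Appendix C. Random vectors escape small subspaces

We prove Lemma 3. Put $g=|G|$, and suppose that subspaces $\mathcal M,\mathcal V$ and $n_0$ indices violate its conclusion. Choose orthonormal bases of the two subspaces, padded with zeros to $E$ vectors each. In these bases, the coordinates of $M_i$ and of the projection of $M_ir_i$ onto $\mathcal V$ have magnitude at most $Kg^2$.

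Round all basis entries and all coordinates to multiples of $2^{-2p}$. For large $p$, each rounded number has at most $2^{3p}$ possible values. The rounded data determine matrices $\tilde M_i$ and vectors $\tilde y_i$ with
$$\|\tilde M_i-M_i\|\le C2^{-2p},\qquad\|\tilde M_ir_i-\tilde y_i\|\le C2^{-2p},$$
where $C$ is polynomial in $E,K,g$ and independent of $p$. Put $\beta=(\sigma/(4Kg^2))^R$, and take $p$ large enough that $2^p>2C/\beta$ and $2^p\ge I^2$. Then $\mathrm{sv}_R(\tilde M_i)\ge\sigma/2$ and $\|\tilde M_i\|\le2Kg$.

Now fix an index set and rounded data with these last two properties, before drawing the $r_i$. By the Cauchy–Binet formula, some $R$ columns of $\tilde M_i$ form a matrix whose singular values have product at least $(\sigma/2)^Rg^{-R/2}$. Its least singular value is therefore at least $\beta$.

Condition on the coordinates of $r_i$ outside these columns. Any two choices of the remaining coordinates that satisfy $\|\tilde M_ir_i-\tilde y_i\|\le C2^{-2p}$ are at distance at most $2C2^{-2p}/\beta<2^{-p}$, so they coincide. The inequality thus holds with probability at most $2^{-pR}$, independently for each $i$.

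There are at most $2^{pn_0/2}$ index sets, $2^{6pEg^2}$ pairs of rounded bases, and $2^{6pEn_0}$ choices of rounded coordinates. Since $R=7E$ and $n_0=14g^2$, the total probability is at most
$$2^{\,p\,(n_0/2+6Eg^2+6En_0-7En_0)}\le2^{-p}.\qquad∎$$
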